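\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\opS}{\mathtt S}
\newcommand{\yd}{y_{\mathrm d}}

\title{Strong stationarity for control complementarity constraints\\[1ex]
\large a direct proof by varying one control at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear-quadratic optimal control problems are considered in which two controls
from $H^1(\Omega)$ are required to be pointwise complementary. Clason, Deng,
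Mehlitz, and Pr\"ufert showed that every local minimizer of such a problem
satisfies a system of strong stationarity-type. Their theorem is proved here in
a few lines by differentiating a function of two real variables; neither
auxiliary programs nor a Lagrange multiplier theorem are needed. The argument
also shows that the system characterizes the feasible points which cannot be
improved by changing a single control. Finally, for a bounded domain with the
cone condition and a positive $H^1$-regularization parameter, the existence of
solutions and the subsequential strong convergence of global minimizers of
Fischer--Burmeister penalty problems are recovered by one short argument.
\end{abstract}

\section{Introduction}

Optimality conditions for mathematical problems with complementarity
constraints (MPCCs) are commonly obtained by a detour, since the usual
constraint qualifications fail for these problems. The complementarity
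constraint is replaced by one of its convex branches, a multiplier theorem is
applied to the resulting program, and the multipliers belonging to different
branches are compared, see \cite{PF,SS} for the finite-dimensional theory and
\cite{W} for Banach spaces. In function spaces, this can be delicate, as even
linear programs of this kind may lack multipliers, see \cite[Example~4.8]{HW}.

Problems with complementary controls $u,v\in H^1(\Omega)$ were studied by
Clason, Deng, Mehlitz, and Pr\"ufert in \cite{CDMP}, and further penalty schemes
for such constraints can be found in \cite{DMP}. The main theorem of the former
paper, \cite[Theorem~3.1]{CDMP}, provides a necessary optimality condition of
strong stationarity-type. Its proof, which appears to be the only one published
so far, takes the detour described above. Two restricted programs are written
down in terms of four cones, the Banach space multiplier theorem
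\cite[Theorem~3.9]{BS} is applied to each of them, the two pairs of multipliers
are identified, and the resulting polar cones are compared.

In this note, the same theorem is proved without any of these steps. Two
observations are responsible for this. First, the multipliers do not have to be
found: one of the asserted equations says that they are the negative partial
derivatives of the objective. Second, each of the remaining assertions concerns
only one control, so the other control can be frozen. All that is left to do is
to differentiate the objective along the feasible family
\[
  \bigl((1+s)\bar u+tz,\ \bar v\bigr),\qquad s\ge-1,\quad t\ge0,
\]
where $(\bar u,\bar v)$ is the local minimizer and $z\ge 0$ vanishes wherever
$\bar v$ is positive.

The tools are classical, and related ideas occur elsewhere. In finite
dimensions, stationarity for complementarity constraints on the variables is
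known to split into conditions on single components, see
\cite[Proposition~2.3]{KLLM} and \cite[Proposition~2.3]{BM}. Freezing one of two
blocks of variables is the basic device of biconvex optimization, see
\cite{GPK}. Explicit variations of nonnegative $H^1$-functions with disjoint
supports are used to derive extremality conditions for segregation problems in
\cite[Section~5]{CTV}. Moreover, a multiplier-free form of the stationarity
system already appears in \cite[Corollary~3.3]{CDMP}, where it is deduced from
the theorem. The present contribution is the observation that these conditions
can be verified directly and that doing so proves the whole theorem.

The material is arranged in the following way. After some notation has been
fixed, Section~\ref{sec:setting} states the problem. The new proof and a
converse of the theorem are given in Section~\ref{sec:opt}.
Section~\ref{sec:pen}, which is independent of Section~\ref{sec:opt}, shortens
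the proofs of the existence and penalty convergence results of \cite{CDMP}.
Section~\ref{sec:concl} concludes the note. No result of \cite{CDMP} is used in
any proof.

\paragraph{Basic notation}
All spaces are real. The dual of a normed space $\mathcal Z$ is written as
$\mathcal Z^\star$, the pairing as $\langle\cdot,\cdot\rangle$, and the adjoint
of a bounded linear operator $\opS$ as $\opS^\star$. The polar cone of
$K\subset\mathcal Z$ is
\[
  K^\circ:=\{\xi\in\mathcal Z^\star\mid
  \langle\xi,z\rangle\le0\text{ for all }z\in K\}.
\]

\paragraph{Function spaces}
The control space is $\X:=H^1(\Omega)^2$ with
$\|(u,v)\|_\X^2:=\|u\|_{H^1(\Omega)}^2+\|v\|_{H^1(\Omega)}^2$. Elements of
$\X^\star$ are regarded as pairs $(\mu,\nu)$ of functionals from
$H^1(\Omega)^\star$ acting by
$(u,v)\mapsto\langle\mu,u\rangle+\langle\nu,v\rangle$. Pointwise relations
between functions are meant almost everywhere.

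\section{Problem setting}\label{sec:setting}

The object of study is the state-reduced problem
\begin{equation}\label{eq:P}\tag{P}
  \left\{
  \begin{aligned}
    f(u,v):=\tfrac12\|\opS[u,v]-\yd\|_{\mathcal D}^2+J(u,v)
      &\,\to\,\min_{u,v}\\
    (u,v)&\,\in\,\C
  \end{aligned}
  \right.
\end{equation}
with the control cost and the complementarity set
\begin{align*}
  J(u,v)&:=\tfrac{\alpha_1}{2}\|u\|_{L^2(\Omega)}^2
          +\tfrac{\alpha_2}{2}\|v\|_{L^2(\Omega)}^2
          +\tfrac{\varepsilon}{2}\|(u,v)\|_\X^2,\\
  \C&:=\{(u,v)\in\X\mid u\ge0,\ v\ge0,\ uv=0\text{ a.e. on }\Omega\}.
\end{align*}
Local optimality refers to the norm of $\X$. The following hypotheses are in
force throughout.

\begin{assumption}\label{ass}
The set $\Omega\subset\R^d$ is a nonempty bounded domain with the cone
condition, $\mathcal D$ is a Hilbert space (identified with its dual),
$\yd\in\mathcal D$, and $\opS\colon\X\to\mathcal D$ is linear and bounded. The
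parameters satisfy $\alpha_1,\alpha_2\ge0$ and $\varepsilon>0$.
\end{assumption}

This covers the setting of \cite{CDMP}. There, the state $y$ solves
$\mathtt A[y]=\mathtt B[u]+\mathtt C[v]$ and is observed through $\mathtt D$,
where all four operators are linear and bounded and $\mathtt A$ is an
isomorphism, so that
$\opS[u,v]=\mathtt D\mathtt A^{-1}(\mathtt B[u]+\mathtt C[v])$.

Expanding the squares shows that $f$ is Fr\'echet differentiable with
\begin{equation}\label{eq:derivative}
  f'(x)=\opS^\star\bigl[\opS[x]-\yd\bigr]+J'(x)
\end{equation}
and that, for all $x,h\in\X$,
\begin{equation}\label{eq:expansion}
  f(x+h)-f(x)-\langle f'(x),h\rangle
  =\tfrac12\|\opS[h]\|_{\mathcal D}^2+J(h)
  \ge\tfrac\varepsilon2\|h\|_\X^2 .
\end{equation}

\section{Optimality conditions}\label{sec:opt}

Given $(\bar u,\bar v)\in\C$, the sets
\[
  I^{+0}:=\{\bar u>0,\ \bar v=0\},\qquad
  I^{0+}:=\{\bar u=0,\ \bar v>0\},\qquad
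  I^{00}:=\{\bar u=0,\ \bar v=0\}
\]
partition $\Omega$ up to a null set. The stationarity system is formulated with
the cones
\begin{align*}
  \mathcal K_u&:=\{z\in H^1(\Omega)\mid
     z\ge0\text{ a.e. on }I^{+0}\cup I^{00},\ z=0\text{ a.e. on }I^{0+}\},\\
  \mathcal K_v&:=\{z\in H^1(\Omega)\mid
     z\ge0\text{ a.e. on }I^{0+}\cup I^{00},\ z=0\text{ a.e. on }I^{+0}\}.
\end{align*}
In words, $\mathcal K_u$ consists of the nonnegative functions that vanish
wherever $\bar v>0$, and $\mathcal K_v$ of those that vanish wherever
$\bar u>0$. The next result is \cite[Theorem~3.1]{CDMP}.

\begin{theorem}\label{thm:main}
For every local minimizer $(\bar u,\bar v)$ of \eqref{eq:P}, there are
$\mu,\nu\in H^1(\Omega)^\star$ such that
\begin{subequations}\label{eq:S}
\begin{align}
  &0=\opS^\star\bigl[\opS[\bar u,\bar v]-\yd\bigr]
     +J'(\bar u,\bar v)+(\mu,\nu),\label{eq:Sa}\\
  &\mu\in\mathcal K_u^\circ,\qquad\langle\mu,\bar u\rangle=0,\label{eq:Sb}\\
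  &\nu\in\mathcal K_v^\circ,\qquad\langle\nu,\bar v\rangle=0.\label{eq:Sc}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Set $(\mu,\nu):=-f'(\bar u,\bar v)$. By \eqref{eq:derivative}, this is
\eqref{eq:Sa}.

Take any $z\in\mathcal K_u$. Both $\bar u$ and $z$ are nonnegative and vanish
wherever $\bar v>0$. For $s\ge-1$ and $t\ge0$, the same is true of
$(1+s)\bar u+tz$, which means that $((1+s)\bar u+tz,\bar v)\in\C$. Hence,
\[
  g(s,t):=f\bigl((1+s)\bar u+tz,\ \bar v\bigr)
\]
has a local minimum on $[-1,\infty)\times[0,\infty)$ at the origin, and
therefore
\[
  0=\partial_sg(0,0)=-\langle\mu,\bar u\rangle,\qquad
  0\le\partial_tg(0,0)=-\langle\mu,z\rangle .
\]
This is \eqref{eq:Sb}. Using $f(\bar u,(1+s)\bar v+tz)$ with $z\in\mathcal K_v$
instead gives \eqref{eq:Sc}.
\end{proof}

\begin{remark}
In \cite{CDMP}, both controls vary simultaneously. To keep the constraints
convex, the biactive set $I^{00}$ then has to be assigned to one of them, which
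is the source of the two restricted programs and their two pairs of
multipliers. The points used above are feasible for one or the other of these
programs. However, since one control is frozen, no assignment has to be made,
and only one pair $(\mu,\nu)$ ever appears.
\end{remark}

\begin{remark}
The proof uses neither $\varepsilon>0$ nor any property of the domain or of
Sobolev functions. It remains valid verbatim if $H^1(\Omega)$ is replaced by any
normed space of (equivalence classes of) measurable functions and $f$ by any
functional that is G\^ateaux differentiable at $(\bar u,\bar v)$, provided that
\eqref{eq:Sa} is read as $0=f'(\bar u,\bar v)+(\mu,\nu)$. This includes the
nonlinear Fr\'echet differentiable operators $\opS$ mentioned in
\cite[Remark~3.5]{CDMP}.
\end{remark}

Varying one control at a time captures exactly the information contained in
\eqref{eq:S}. Following the terminology of biconvex optimization, see
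\cite{GPK}, call $(\bar u,\bar v)\in\C$ a \emph{partial optimum} of \eqref{eq:P}
if
\[
  f(\bar u,\bar v)\le f(u,\bar v)\ \text{ whenever }(u,\bar v)\in\C,\qquad
  f(\bar u,\bar v)\le f(\bar u,v)\ \text{ whenever }(\bar u,v)\in\C .
\]

\begin{corollary}\label{cor:partial}
A point $(\bar u,\bar v)\in\C$ satisfies \eqref{eq:S} for some
$\mu,\nu\in H^1(\Omega)^\star$ if and only if it is a partial optimum of
\eqref{eq:P}.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} compares $(\bar u,\bar v)$ only with
feasible points that differ from it in one control, so it applies to partial
optima. Conversely, let \eqref{eq:S} hold and let $(u,\bar v)\in\C$. Then
$u\in\mathcal K_u$, and \eqref{eq:expansion}, \eqref{eq:Sa}, and \eqref{eq:Sb}
give
\[
  f(u,\bar v)-f(\bar u,\bar v)\ge-\langle\mu,u-\bar u\rangle
  =-\langle\mu,u\rangle\ge0 .
\]
The second control is treated in the same way.
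\end{proof}

\section{Penalization of complementarity constraints}\label{sec:pen}

The existence theorem \cite[Corollary~2.4]{CDMP} and the existence and
convergence results for the penalty method in \cite[Section~4.2]{CDMP} can be
obtained together from \eqref{eq:expansion}. The only further ingredient beyond
basic Hilbert space theory is the Rellich--Kondrachov theorem: for a bounded
domain with the cone condition, the embedding
$H^1(\Omega)\hookrightarrow L^2(\Omega)$ is compact, see
\cite[Theorem~6.3]{AF}.

The Fischer--Burmeister function $\phi(a,b):=\sqrt{a^2+b^2}-a-b$, see \cite{F},
vanishes precisely if $a\ge0$, $b\ge0$, and $ab=0$. Thus, the nonnegative
functional
\[
  F(u,v):=\tfrac12\|\phi(u,v)\|_{L^2(\Omega)}^2,\qquad(u,v)\in\X,
\]
has the zero set $\C$. As $\phi$ is Lipschitz continuous with $\phi(0,0)=0$, the
map $(u,v)\mapsto\phi(u,v)$ is Lipschitz continuous from $L^2(\Omega)^2$ to
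$L^2(\Omega)$. By the compact embedding, $F$ is therefore weakly sequentially
continuous on $\X$. For positive numbers $\sigma_k\to\infty$, consider
\begin{equation}\label{eq:Pk}\tag{P$_k$}
  f(x)+\sigma_kF(x)\,\to\,\min_{x\in\X}.
\end{equation}

\begin{proposition}\label{prop:pen}
Each problem \eqref{eq:Pk} has a global minimizer. Any sequence $\{x_k\}$ of such
minimizers is bounded in $\X$, and each of its weakly convergent subsequences
converges strongly to a global minimizer of \eqref{eq:P}. In particular,
\eqref{eq:P} has a global minimizer.
\end{proposition}

\begin{proof}
The objective of \eqref{eq:Pk} is bounded from below by
$\frac\varepsilon2\|x\|_\X^2$, and it is weakly sequentially lower
semicontinuous by \eqref{eq:expansion} and the weak sequential continuity of
$F$. Hence, a minimizing sequence has a weakly convergent subsequence, and the
limit is a global minimizer $x_k$.

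Since $F$ vanishes on $\C$, any such $x_k$ satisfies
\begin{equation}\label{eq:compare}
  f(x_k)+\sigma_kF(x_k)\le f(x)\qquad\text{for all }x\in\C .
\end{equation}
The choice $x=0$ shows that $\{x_k\}$ is bounded and that $F(x_k)\to0$. Thus,
weakly convergent subsequences exist. Let $x_k\rightharpoonup\bar x$ along one
of them. Then $F(\bar x)=0$, i.e., $\bar x\in\C$, so that
$f(x_k)\le f(\bar x)$ by \eqref{eq:compare}. Now \eqref{eq:expansion} yields
\[
  \tfrac\varepsilon2\|x_k-\bar x\|_\X^2
  \le f(x_k)-f(\bar x)-\langle f'(\bar x),x_k-\bar x\rangle
  \le-\langle f'(\bar x),x_k-\bar x\rangle\to0
\]
along this subsequence. Finally, the continuity of $f$ and \eqref{eq:compare}
imply $f(\bar x)\le f(x)$ for all $x\in\C$.
\end{proof}

\begin{remark}
The comparison \eqref{eq:compare} and the use of compactness are standard for
penalty methods and are also the starting point in \cite{CDMP}. The saving comes
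from the familiar strong convexity estimate \eqref{eq:expansion}, which
establishes strong convergence before optimality. This removes the need for
pointwise convergent subsequences, for the convergence of the individual norms,
and for the auxiliary lemma in the appendix of \cite{CDMP}.
\end{remark}

\section{Conclusions}\label{sec:concl}

When the complementarity constraint is imposed directly on the controls and is
the only constraint of the reduced problem, the strong stationarity-type system
of \cite{CDMP} follows by rescaling one control and adding a nonnegative
function that vanishes where the other control is positive. Under
Assumption~\ref{ass}, the system is equivalent to optimality in each control
separately. The argument depends on this structure, and no claim is made about
MPCCs with further constraints coupling the variables, for which local
minimizers need not be strongly stationary, see \cite{SS,HW}.

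\end{document}
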